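# Convergence of an extragradient-like algorithm without common solutions: sharp conditions for almost every limiting step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient-like algorithm of Qing and Shang treats two variational inequalities for inverse-strongly monotone mappings together with countably many nonexpansive fixed point problems, assuming that they have a common solution. We study it without this assumption, in a separable Hilbert space and for a pointwise bounded family of nonexpansive mappings. For almost every pair $\theta$ of step sizes at which the limiting iteration mapping has a fixed point, the algorithm converges strongly whenever its step sizes approach $\theta$ at the rate $O(\alpha_n^{3/4})$. Here the viscosity weights $\alpha_n$ tend to zero and are not summable. For regular weights such as $1/(n+1)$ this rate is exact: any additional factor tending to infinity permits unbounded iterates at every $\theta$, even for step sizes of bounded variation. For convex gradients and proximal mappings the optimal exponent is $1/2$. For iterations without viscosity, the corresponding optimal condition for weak convergence is $4/3$-summability of the parameter errors.

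**MSC:** 47H05; 47H09; 47J25; 90C31

**Keywords:** inconsistent problem; inverse-strongly monotone mapping; nonexpansive mapping; variable step size; strong convergence

## 1 Introduction

Models in image recovery, traffic assignment and economics often ask for a point meeting several requirements, each expressed by a variational inequality or a fixed point equation. Iterative methods visit the requirements in turn, and a small viscosity term is added when convergence in norm is wanted. The usual convergence theorems assume that the requirements have a common solution; see, for instance, [1–5]. This assumption is fragile, because the problem is overdetermined and an arbitrarily small change of the data can make it inconsistent; compare [6, 7].

Without a common solution, the fixed points of one sweep move with the step sizes, and the usual proofs lose their reference point. The general remedy is to regard the deviation $h_n$ of the step sizes from their limit $\theta$ as an error. This error is required to be summable, or negligible compared with the viscosity weight $\alpha_n$ [8–12]. In the worst case these requirements are needed.

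We show that the worst case occurs only for a Lebesgue null set of limits $\theta$, and we find the optimal exponents outside that set. In a separable Hilbert space, when the limiting sweep has a fixed point, the sufficient conditions are as follows.

| | Strong convergence, with viscosity | Weak convergence, without viscosity |
|---|---|---|
| Every $\theta$ (classical) | $h_n=o(\alpha_n)$ | $(h_n)\in\ell^1$ |
| Almost every $\theta$ | $h_n=O(\alpha_n^{3/4})$ | $(h_n)\in\ell^{4/3}$ |
| Almost every $\theta$, convex gradients and proximal mappings | $h_n=o(\alpha_n^{1/2})$ | $(h_n)\in\ell^2$ |

None of the four new exponents can be improved. We assume no error bound, compactness or uniqueness, and the deviations may be chosen adversarially. The underlying estimate holds for all finite compositions of forward steps, resolvents, translations and fixed averaged mappings, with step sizes in their usual ranges.

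## 2 Preliminaries

Below, $H$ is a real separable Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. The fixed point set of $T$ is $F(T)$. A mapping is averaged if it equals $(1-t)I+tT$ with $T$ nonexpansive and $0<t<1$. A proximal mapping is the resolvent of the subdifferential of a proper lower semicontinuous convex function.

A mapping $B:K\to H$ is $\mu$-inverse-strongly monotone if
$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2,\qquad x,y\in K.$$
We write $VI(K,B)$ for the set of $x\in K$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in K$.

Takahashi and Toyoda [2] approximated a point of $F(T)\cap VI(K,B)$ weakly by
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_K(x_n-\lambda_nBx_n).$$
Iiduka and Takahashi [3] obtained strong convergence by replacing the first $x_n$ on the right with a fixed anchor. Marino and Xu [13] introduced the more general viscosity step
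$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$
For infinitely many mappings, Shimoji and Takahashi [14] used
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_iU_{n,i+1}+(1-\gamma_i)I\quad(i\le n),\qquad W_n=U_{n,1}.$$
Qing and Shang [1] combined these devices in the algorithm
$$\begin{cases}x_1\in K,\quad y_n=P_K(x_n-\eta_nB_2x_n),\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(y_n-\lambda_nB_1y_n)\big).\end{cases}\tag{2.1}$$
They proved strong convergence for step sizes of bounded variation, provided that
$$F=\bigcap_iF(T_i)\cap VI(K,B_1)\cap VI(K,B_2)\ne\emptyset .$$

Our **standing assumptions** on (2.1) are the following.

- $B_i:K\to H$ is $\mu_i$-inverse-strongly monotone, and $\theta_n=(\lambda_n,\eta_n)\in[u,v]^2$, where $0<u<v<2\min\{\mu_1,\mu_2\}$.
- The $T_i:K\to K$ are nonexpansive, $\sup_i\|T_iz_0\|<\infty$ for some $z_0\in K$, and $0<\gamma_i\le\beta<1$.
- $f:K\to H$ is an $\alpha$-contraction, $A:H\to H$ is bounded, linear and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

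The bound on $T_iz_0$ is automatic if $K$ is bounded or the $T_i$ have a common fixed point. It ensures that $W=\lim W_n$ exists (Lemma 2.4). The limiting sweep is
$$S_\theta=WP_K(I-\lambda B_1)P_K(I-\eta B_2),\qquad\theta=(\lambda,\eta).\tag{2.2}$$
If $F\neq\emptyset$, then $F(S_\theta)=F$ for every $\theta$ [14, 15]. Otherwise the points of $F(S_\theta)$ generate cycles through the conflicting requirements, and they generally depend on $\theta$.

For Douglas–Rachford type methods, the fixed point sets at different step sizes are related by explicit maps, and suitably adapted iterations tolerate step sizes of bounded variation [16, 17]. Theorem 3.3 shows that bounded variation does not suffice for (2.1). Our approach is instead in the spirit of Struwe's monotonicity trick [18] and of results on almost all linear perturbations of convex functions [19]. Here, however, there is no functional to minimize.

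We use the following known facts.

**Lemma 2.1** [13, 15, 20]

(i) *Let $S:K\to K$ be nonexpansive. Then $F(S)$ is closed and convex, and it is nonempty if $S$ has a bounded orbit. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

(ii) *$\|I-tA\|\le1-t\bar\gamma$ for $0<t\le\|A\|^{-1}$.*

(iii) *Let $0\le a_{n+1}\le(1-t_n)a_n+t_nb_n+\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum|\varepsilon_n|<\infty$. Then $a_n\to0$.*

Mignot [21] proved that a maximal monotone operator on $\mathbb R^d$ is single-valued and differentiable at almost every point of its domain. Applied to a maximal extension, this gives the next lemma.

**Lemma 2.2** *Let $\mathcal M\subset\mathbb R^d\times\mathbb R^d$ be bounded and monotone. For almost every $\theta$ there is $L$ such that $|m'-m|\le L|\theta'-\theta|$ whenever $(\theta,m),(\theta',m')\in\mathcal M$.*

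We now isolate the property of (2.2) that we need. Let $\Theta\subset\mathbb R^d$ be compact and $D\subset H$. Consider mappings $S_\theta:D\to H$, $\theta\in\Theta$, and $b:\Theta\times D\to H^d$, both bounded on bounded subsets of $\Theta\times D$. Put $h\cdot b=\sum h_ib_i$ and $\langle b,x\rangle=(\langle b_i,x\rangle)_i\in\mathbb R^d$. For points
$$X=(\theta+h,x),\qquad Y=(\theta,y),\qquad Z=(\theta+k,z)$$
of $\Theta\times D$, define $R(Y)=y-S_\theta y$ and
$$E_C(X,Y)=\|x-y\|^2-\|S_{\theta+h}x-S_\theta y\|^2-2h\cdot\langle b(Y),x-y\rangle+C|h|^2 .$$
We call $\{S_\theta\}$ *admissible* if $b$ can be chosen so that on each bounded set, for some $C>0$,
$$\|R(X)-R(Y)\|^2+\|b(X)-b(Y)\|^2+|h|^2\le C\,E_C(X,Y).\tag{2.3}$$
It is of *gradient type* if, in addition,
$$\langle R(Z)-R(Y)-k\cdot b(Y),\,x-y\rangle\le C\big(E_C(X,Y)+E_C(Z,Y)\big).\tag{2.4}$$
The latter is a parametric form of angle-boundedness [22]. Both conditions persist when $C$ is increased. Taking $h=0$ or $x=y$ in (2.3) shows that $S_\theta x$ is nonexpansive in $x$, and Lipschitz in $\theta$ uniformly on bounded sets.

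**Lemma 2.3** *The following families, and all their finite compositions, are admissible. Here $t$ is a constant or a coordinate of $\theta$.*

(i) *$I-tB$, where $B$ is $\mu$-inverse-strongly monotone and $t\in[u,v]\subset(0,2\mu)$.*

(ii) *$(I+tM)^{-1}$, where $M$ is maximal monotone and $t\ge u>0$.*

(iii) *A translation $x\mapsto x+tw$.*

(iv) *A fixed averaged mapping.*

*Family (iii) is of gradient type. So are (i) and (ii) if $B$ is the gradient, and $M$ the subdifferential, of a convex function. Compositions of families of gradient type are of gradient type.*

*Proof* For (iii) take $b=-w$ in the relevant coordinate, and for (iv) take $b=0$. The assertions are then immediate.

For (i) and (ii) it suffices to treat the scalar parameter $\theta=t$. A constant $t$ is covered by putting $h=k=0$ and then discarding $b$. Take $b(Y)=R(Y)/t$, and let $\Delta$ denote the value at $X$ minus the value at $Y$. Then
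$$\Delta R=(t+h)\Delta b+h\,b(Y).\tag{2.5}$$
In case (i), put $\sigma(X,Y)=\langle\Delta b,x-y\rangle\ge\mu\|\Delta b\|^2$. Then $E_0=2(t+h)\sigma-\|\Delta R\|^2$, and
$$2(t+h)\sigma-(t+h)^2\|\Delta b\|^2\ge u(2-v/\mu)\sigma .$$
In case (ii), $b(Y)\in M(S_ty)$, so $\sigma(X,Y):=\langle\Delta b,\Delta S\rangle\ge0$, and
$$E_0=2(t+h)\sigma+\|\Delta R\|^2-2h\langle b(Y),\Delta R\rangle .$$
In both cases, (2.5) and Young's inequality give, for large $C$,
$$\sigma+\|\Delta R\|^2+\|\Delta b\|^2+h^2\le CE_C .$$
This proves (2.3).

If $a^*,a_1^*,a_2^*$ are subgradients of one convex function at $a,a_1,a_2$, adding three subgradient inequalities gives
$$\langle a_2^*-a^*,a_1-a\rangle\le\langle a_1^*-a^*,a_1-a\rangle+\langle a_2^*-a^*,a_2-a\rangle.\tag{2.6}$$
In the two gradient cases, therefore,
$$\langle b(Z)-b(Y),x-y\rangle\le\sigma(X,Y)+\sigma(Z,Y)+\|b(Z)-b(Y)\|\,\|\Delta R\| .$$
Together with (2.5) for the pair $Z,Y$, this proves (2.4).

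Finally let $S_\theta=S^2_\theta S^1_\theta$. Use primes for images under the first family, so that $Y'=(\theta,y')=(\theta,S^1_\theta y)$. Then $R(Y)=R^1(Y)+R^2(Y')$, and we put $b(Y)=b^1(Y)+b^2(Y')$. For large $C'$, Young's inequality and (2.3) give
$$\begin{aligned}E_{C'}(X,Y)&=E^1_C(X,Y)+E^2_C(X',Y')+(C'-2C)|h|^2-2h\cdot\langle b^2(Y'),\Delta R^1\rangle\\&\ge\tfrac12\big(E^1_C(X,Y)+E^2_C(X',Y')\big).\end{aligned}$$
Hence (2.3) holds for the composition. The first vector in (2.4) is the sum $Q_1+Q_2$ of the corresponding vectors for the factors, and
$$\langle Q_1+Q_2,x-y\rangle=\langle Q_1,x-y\rangle+\langle Q_2,x'-y'\rangle+\langle Q_2,\Delta R^1\rangle .$$
Estimate the first two terms by (2.4) for the factors, and the third by Young's inequality and (2.3). This yields (2.4) for the composition. □

We say that the data of (2.1) are *variational* if $B_1,B_2$ are gradients of convex functions and each $T_i$ is the restriction of a proximal mapping, such as the projection onto a closed convex subset of $K$.

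**Lemma 2.4** *Under the standing assumptions, $W=\lim W_n$ exists and*
$$\|W_nx-Wx\|\le C\beta^n(1+\|x\|).\tag{2.7}$$
*The family (2.2) is admissible on $[u,v]^2$. For variational data it is of gradient type.*

*Proof* For $n\ge i$,
$$\|U_{n,i}x-U_{n-1,i}x\|\le\gamma_i\cdots\gamma_n\|T_nx-x\|\le C\beta^{n-i+1}(1+\|x\|).$$
Thus the nonexpansive limits $U_i=\lim_nU_{n,i}$ exist, (2.7) holds, and $U_i=\gamma_iT_iU_{i+1}+(1-\gamma_i)I$. In particular, $W=U_1$ is averaged. Since $P_K$ is a proximal mapping, by Lemma 2.3 it remains only to prove (2.4) for $W$, with $b=0$, when the $T_i$ are proximal.

Fix $y$. Put $\pi_i=\gamma_1\cdots\gamma_i$ and
$$q_i(x)=T_iU_{i+1}x-T_iU_{i+1}y,\qquad r_i(x)=U_{i+1}x-U_{i+1}y-q_i(x),$$
$$d_i(x)=x-y-q_i(x),\qquad e_i(x)=\|r_i(x)\|^2+2\langle r_i(x),q_i(x)\rangle\ge0 .$$
Iterating the recursion for $U_i$ gives
$$(I-W)x-(I-W)y=\sum_i\pi_ir_i(x),$$
$$\|x-y\|^2-\|Wx-Wy\|^2=\sum_i\pi_i\big(e_i(x)+(1-\gamma_i)\|d_i(x)\|^2\big).$$
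Since $x-y=q_i(x)+d_i(x)$, inequality (2.6) implies
$$2\langle r_i(z),x-y\rangle\le e_i(x)+e_i(z)+\|d_i(x)\|^2 .$$
Multiply by $\pi_i$, sum, and use $1-\gamma_i\ge1-\beta$. □

The next lemma is the central estimate. Lipschitz dependence on $\theta$ alone would give only $\omega(h)=O(|h|)$.

**Lemma 2.5** *Let $\{S_\theta\}_{\theta\in\Theta}$ be an admissible family of self-mappings of $K$. There is a null set $N\subset\Theta$ with the following property. For $\theta\in\Theta\setminus N$, $p\in F(S_\theta)$ and bounded $K_0\subset K$, there are $c>0$ and a nonnegative function $\omega(h)=o(|h|^{4/3})$, with $\omega(0)=0$, such that*
$$\|S_{\theta+h}x-p\|^2\le\|x-p\|^2-c\|x-S_{\theta+h}x\|^2+\omega(h),\qquad x\in K_0,\tag{2.8}$$
$$\|S_{\theta+h}x-p\|\le\max\{\|x-p\|,1\}+\omega(h),\qquad x\in K,\tag{2.9}$$
*for all small $h$ with $\theta+h\in\Theta$. For a family of gradient type one can take $\omega(h)=O(|h|^2)$.*

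*Proof* We first extract a finite-dimensional monotone set from the fixed points. For a positive integer $j$ let
$$\mathcal Z_j=\{(\tau,z):\tau\in\Theta,\ z\in F(S_\tau),\ \|z\|\le j\},\qquad m(\tau,z)=\langle b(\tau,z),z\rangle\in\mathbb R^d .$$
Take $Y=(\theta,p)$ and $Z=(\theta+k,z)$ in $\mathcal Z_j$, and write $\Delta b=b(Z)-b(Y)$, $\Delta m=m(Z)-m(Y)$. Then
$$\langle b(Y),z-p\rangle=\Delta m-\langle\Delta b,z\rangle,$$
so (2.3) gives
$$C^{-1}\|\Delta b\|^2\le-2k\cdot\Delta m+2j|k|\,\|\Delta b\|+C|k|^2.$$
With $C'=C+2Cj^2$, it follows that
$$(2C)^{-1}\|\Delta b\|^2\le k\cdot(C'k-2\Delta m).$$
Thus $\{(\tau,C'\tau-2m(\tau,z)):(\tau,z)\in\mathcal Z_j\}$ is bounded and monotone. By Lemma 2.2, $\Delta m=O(|k|)$ for almost every $\theta$. The preceding displays then show that
$$\|b(Z)-b(Y)\|+|\langle b(Y),z-p\rangle|\le L|k|,\tag{2.10}$$
where $L$ depends only on $\theta$ and $j$.

Next, let $\{O_j\}$ be a countable base of the topology of $H$, and put $\Theta_j=\{\tau:F(S_\tau)\cap O_j\ne\emptyset\}$. The Lebesgue density theorem, applied to the closure of $\Theta_j$, gives
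$$\operatorname{dist}(\theta+k,\Theta_j)=o(|k|)\quad\text{for almost every }\theta\in\Theta_j .$$
Let $N$ be the union of the countably many null sets excluded so far.

Fix $\theta\notin N$, $p\in F(S_\theta)$ and $\varepsilon\in(0,1]$, and put $Y=(\theta,p)$. There is $\rho_0>0$ such that for each $\rho\in(0,\rho_0]$ and $\ell\in\mathbb R^d$ we can find $Z=(\theta+k,z)$ with
$$z\in F(S_{\theta+k}),\qquad\|z-p\|\le\varepsilon,\qquad|k|\le3\rho,\qquad-k\cdot\ell\ge\rho|\ell|.\tag{2.11}$$
Indeed, choose $O_j$ containing $p$ and lying within distance $\varepsilon$ of it. Then choose $\theta+k\in\Theta_j$ within distance $\rho$ of $\theta-2\rho\ell/|\ell|$. If $\ell=0$, take $Z=Y$.

Enlarge $K_0$ to contain all points of $K$ within distance $1$ of $p$. For $X=(\theta+h,x)$ with $x\in K_0$, put
$$\ell=\langle b(Y),x-p\rangle,\qquad r=\|R(X)\|,\qquad\mathcal D=\|x-p\|^2-\|S_{\theta+h}x-p\|^2 .$$
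The positive constants below do not depend on $x,h,\rho,\varepsilon$. By (2.3),
$$\mathcal D\ge c_0r^2+2h\cdot\ell-C|h|^2.\tag{2.12}$$
This settles the case $h=0$.

For $0<|h|\le\rho\le\rho_0$, choose $Z$ as in (2.11). We have
$$\|x-z\|^2-\|S_{\theta+h}x-z\|^2=\mathcal D+2\langle R(X),p-z\rangle,$$
and (2.10) gives $\langle b(Z),x-z\rangle=\ell+O(\rho)$. Applying (2.3) to the pair $X,Z$, we obtain
$$\mathcal D\ge c_0r^2-2\varepsilon r+2h\cdot\ell+2\rho|\ell|-C\rho^2.\tag{2.13}$$
Combine (2.12) and (2.13) with weights $1-|h|/\rho$ and $|h|/\rho$. The terms containing $\ell$ add up to $2h\cdot\ell+2|h||\ell|\ge0$. Hence
$$\mathcal D\ge c_0r^2-\frac{2\varepsilon|h|}{\rho}r-C|h|\rho\ge\frac{c_0}2r^2-C\Big(\frac{\varepsilon^2|h|^2}{\rho^2}+|h|\rho\Big).$$
For small $h$ we may take $\rho=(\varepsilon^2|h|)^{1/3}$. The last bracket then equals $2\varepsilon^{2/3}|h|^{4/3}$. Since $\varepsilon$ is arbitrary, (2.8) follows.

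For a family of gradient type, use (2.4) in place of (2.13). Here $R(Z)=R(Y)=0$, and $E_C(Z,Y)=O(\rho^2)$ by (2.10). Therefore
$$\mathcal D\ge2h\cdot\ell+c_1\rho|\ell|-C(|h|^2+\rho^2).$$
Take $\rho=4|h|/c_1$ and average with (2.12). This gives (2.8) with $\omega(h)=O(|h|^2)$.

Finally, (2.8) implies (2.9) when $\|x-p\|\le1$. Otherwise, let $x'$ be the point of the segment $[p,x]$ at distance $1$ from $p$. Then
$$\|S_{\theta+h}x-p\|\le\|x-x'\|+\|S_{\theta+h}x'-p\|\le\|x-p\|+\omega(h).\qquad\square$$

## 3 Main results

**Theorem 3.1** *Under the standing assumptions, there is a Lebesgue null set $N\subset[u,v]^2$, depending only on the family (2.2), for which the following holds. Let $\{x_n\}$ be generated by (2.1), let $\theta\in[u,v]^2\setminus N$, and suppose that*

(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$|\theta_n-\theta|^{4/3}\le O(\alpha_n)+\varepsilon_n$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.*

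*If $F(S_\theta)\ne\emptyset$, as is always the case for bounded $K$, then $\{x_n\}$ converges strongly to the unique $p\in F(S_\theta)$ such that*
$$\langle(A-\gamma f)p,z-p\rangle\ge0,\qquad z\in F(S_\theta).\tag{3.1}$$
*If $F(S_\theta)=\emptyset$, then $\{x_n\}$ is unbounded. For variational data, (b) can be replaced by*

(b′) *$|\theta_n-\theta|^2\le o(\alpha_n)+\varepsilon_n$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.*

*Proof* Take $N$ from Lemmas 2.4 and 2.5. Put $G=A-\gamma f$ and $\delta=\bar\gamma-\gamma\alpha>0$, and suppose first that $F(S_\theta)\neq\emptyset$. Since $G$ is Lipschitz and $\delta$-strongly monotone, (3.1) has a unique solution $p$. All estimates below are for large $n$. Under either hypothesis, the functions $\omega$ of Lemma 2.5 satisfy
$$\omega(\theta_n-\theta)\le o(\alpha_n)+C\varepsilon_n.\tag{3.2}$$

We begin with the iteration in which $W$ replaces $W_n$:
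$$z_1=x_1,\qquad z_{n+1}=\Phi_nz_n,\qquad\Phi_nx=P_K\big(\alpha_n\gamma f(x)+(I-\alpha_nA)S_{\theta_n}x\big).$$
By Lemma 2.1(ii), $\Phi_n$ is a $(1-\delta\alpha_n)$-contraction. Let
$$M_n=\max\{\|z_n-p\|,\ 1,\ (1+\|Gp\|)/\delta\}.$$
From (2.9) and (3.2),
$$\begin{aligned}\|z_{n+1}-p\|&\le(1-\bar\gamma\alpha_n)(M_n+\alpha_n+C\varepsilon_n)+\alpha_n\gamma\alpha M_n+\alpha_n\|Gp\|\\&\le M_n+C\varepsilon_n .\end{aligned}$$
Hence $M_{n+1}\le M_n+C\varepsilon_n$, and $\{z_n\}$ is bounded.

Put $s_n=S_{\theta_n}z_n$, $r_n=\|z_n-s_n\|$ and $a_n=\|z_n-p\|^2$. Since
$$z_{n+1}=P_K\big(s_n-\alpha_nGz_n-\alpha_nA(s_n-z_n)\big),$$
we have
$$a_{n+1}\le\|s_n-p\|^2-2\alpha_n\langle Gz_n,z_n-p\rangle+C\alpha_n(r_n+\alpha_n).$$
Using (2.8), (3.2), strong monotonicity and Young's inequality, we obtain
$$a_{n+1}\le(1-2\delta\alpha_n)a_n+\alpha_n\big(\tau_n+o(1)\big)+C\varepsilon_n,\qquad\tau_n=2\langle Gp,p-z_n\rangle-\frac{c\,r_n^2}{2\alpha_n}.$$

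We claim that $\limsup\tau_n\le0$; this way of using the residual is familiar from [23]. If the claim fails, then $\tau_n\ge\tau>0$ along a subsequence, on which we may assume $z_n\rightharpoonup z$. On this subsequence $r_n^2=O(\alpha_n)$, and so $z_n-S_\theta z_n\to0$. Thus $z\in F(S_\theta)$ and $2\langle Gp,p-z\rangle\ge\tau$, contrary to (3.1). Lemma 2.1(iii) now gives $z_n\to p$.

Let $d_n=\|x_n-z_n\|$. The product of the two projected steps is nonexpansive and has uniformly bounded values at $z_0$. Hence (2.7) yields
$$d_{n+1}\le(1-\delta\alpha_n)d_n+C\beta^n(1+d_n).$$
Since $\prod(1+C\beta^n)<\infty$, the sequence $\{d_n\}$ is bounded. Lemma 2.1(iii) then gives $d_n\to0$. Therefore $x_n\to p$.

For the remaining assertion, suppose that $\|x_n\|\le r$ for all $n$. Then $x_{n+1}-S_\theta x_n\to0$, so $x_{n+m}-S_\theta^mx_n\to0$ for each $m$. It follows that $\|S_\theta^mx_1\|\le3r$ for all $m$, and Lemma 2.1(i) gives $F(S_\theta)\ne\emptyset$. □

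We next omit the viscosity term and consider
$$x_{n+1}=S_{\theta_n}x_n.\tag{3.3}$$

**Theorem 3.2** *Let $\{S_\theta\}_{\theta\in\Theta}$ be any admissible family of self-mappings of $K$, for example (2.2). For almost every $\theta$ with $F(S_\theta)\ne\emptyset$, the sequence (3.3) converges weakly to a point of $F(S_\theta)$ whenever $x_1\in K$, $\theta_n\in\Theta$ and*
$$\sum_n|\theta_n-\theta|^{4/3}<\infty .$$
*For a family of gradient type, $\sum|\theta_n-\theta|^2<\infty$ suffices.*

*Proof* Take $\theta$ outside the null set of Lemma 2.5, and let $p\in F(S_\theta)$. The errors $\omega(\theta_n-\theta)$ are summable, so (2.9) shows that $\{x_n\}$ is bounded. By (2.8), $\lim\|x_n-p\|$ exists and $x_n-S_{\theta_n}x_n\to0$. All weak cluster points therefore lie in $F(S_\theta)$. Since $p$ was arbitrary, Opial's lemma [15] gives weak convergence. □

We now show that the exponents $3/4$ and $4/3$ are optimal, even under the bounded variation condition of [1].

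**Theorem 3.3** *Let $\alpha_n\in(0,1)$ decrease to $0$ with $L=\sup_n(\alpha_{n+1}^{-1}-\alpha_n^{-1})<\infty$; for example, $\alpha_n=(n+1)^{-r}$ with $0<r\le1$. Let $0<\kappa_n\to\infty$.*

*There are data with $K=H=\ell^2$ and $\mu_1=\mu_2=1$ for which $\bigcap_iF(T_i)$, $VI(K,B_1)$ and $VI(K,B_2)$ are each nonempty and the following holds. For every $\theta\in(0,2)^2$ we have $F(S_\theta)\ne\emptyset$, and there is a sequence $\theta_n\to\theta$ in $(0,2)^2$ such that*

(a) *$|\theta_n-\theta|\le\kappa_n\alpha_n^{3/4}$;*

(b) *$\sum|\theta_n-\theta|^q<\infty$ for all $q>4/3$, and $\sum|\theta_{n+1}-\theta_n|<\infty$;*

(c) *the sequences (2.1) and (3.3) are unbounded for every choice of $x_1,f,A,\gamma$.*

*Proof* The example consists of slow rotations in infinitely many planes, with centers that depend sensitively on the step size. A small oscillation of the step size excites one rotation at a time. We regard $\mathbb C$ as a real inner product space and write $\Delta a_j=a_j-a_{j-1}$.

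*Step 1. One plane.* Fix positive integers $k,m$ and a real number $\lambda$. Put
$$s=m^{-1/4},\qquad c(t)=4^{-k}e^{it/s},\qquad\psi=\arctan s^2,\qquad t_j=\lambda+k4^ks^3\sin j\psi .$$
Define $\xi_0=c(\lambda)$ and, for $1\le j\le m$,
$$\Delta\xi_j+is^2\big(\xi_j-c(t_j)\big)=0.\tag{3.4}$$
The constants in $O_k$ below depend only on $k$. Solving (3.4) gives
$$\xi_j-\xi_0=is^2\sum_{l=1}^j(1+is^2)^{l-j-1}\big(c(t_l)-c(\lambda)\big).$$
Since $|c(t_l)-c(\lambda)|\le ks^2$ and $ms^4=1$, we have $|\xi_j-\xi_0|\le k$.

For a lower bound, note that
$$c(t_l)-c(\lambda)=ie^{i\lambda/s}ks^2\sin l\psi+O_k(s^4),\qquad|1+is^2|^m=(1+1/m)^{m/2}<2.$$
Factoring out a number of modulus one and taking imaginary parts, we get
$$|\xi_m-\xi_0|\ge\frac k{2m}\sum_{l=1}^m\sin^2l\psi-O_k(s^2)\ge\frac k4-O_k(s^2).$$
Here we used $\sum_{l\le m}\sin^2l\psi\ge m/2-1/(2\sin\psi)\ge m/2-\sqrt m$.

Now define
$$\phi_j=s\langle\xi_j,c(t_j)\rangle,\qquad\nu_j=t_j+\Delta t_j-\Delta\phi_j .$$
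We have $\Delta t_j=O_k(s^5)$ and $\Delta c(t_j)=O_k(s^4)$. By (3.4), $\Delta\xi_j=O_k(s^2)$ and $\Delta^2\xi_j=O_k(s^4)$. Since
$$\Delta\phi_j=s\langle\Delta\xi_j,c(t_j)\rangle+O_k(s^5),$$
it follows that $\Delta\phi_j=O_k(s^3)$ and $\Delta^2\phi_j=O_k(s^5)$. Thus there is $C_k\ge k4^k$, independent of $m$ and $\lambda$, such that
$$|\nu_j-\lambda|\le C_ks^3,\qquad|\Delta\nu_j|,\ |\Delta t_j|\le C_ks^5,\qquad|\xi_m-\xi_0|\ge\frac k4-C_ks^2.\tag{3.5}$$

*Step 2. The data.* Put $n_0=m_0=s_0=1$. Choose $n_k>n_{k-1}+m_{k-1}$ successively, and set
$$m_k=\lceil1/\alpha_{n_k}\rceil,\qquad s_k=m_k^{-1/4}.$$
By taking $n_k$ large, we ensure that
$$s_k\le\min\{(2C_k)^{-k},\ s_{k-1}/C_k,\ 1/m_{k-1}\},\qquad\inf_{n\ge n_k}\kappa_n\ge C_k(1+L)^{3/4}.\tag{3.6}$$

Let $H=\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)$, $e_0=(1,0)$ and $c_l(t)=4^{-l}e^{it/s_l}$. For $(t,\zeta)\in H$ with $|\zeta_l-c_l(t)|\le2l$ for all $l\ge1$, define
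$$w(t,\zeta)=\Big(t-\sum_ls_l\langle\zeta_l,c_l(t)\rangle,\ \zeta\Big),\qquad y(t,\zeta)=\Big(t,\ \big(is_l^2(\zeta_l-c_l(t))\big)_l\Big).$$
We check that the pairs $(w,y)$ form a monotone set. Take two of them, the second marked by primes. Multiplication by $i$ is skew and $\dot c_l=ic_l/s_l$, so
$$\langle\zeta_l-\zeta_l',y_l-y_l'\rangle=\langle c_l(t)-c_l(t'),y_l-y_l'\rangle,\qquad s_l\langle\zeta_l,c_l(t)\rangle=\langle y_l,\dot c_l(t)\rangle+16^{-l}s_l .$$
Consequently,
$$\begin{aligned}\langle w-w',y-y'\rangle=(t-t')^2&+\sum_l\langle y_l,\ c_l(t)-c_l(t')-(t-t')\dot c_l(t)\rangle\\&+\sum_l\langle y_l',\ c_l(t')-c_l(t)-(t'-t)\dot c_l(t')\rangle .\end{aligned}$$
We have $|y_l|,|y_l'|\le2ls_l^2$ and $|\ddot c_l|=4^{-l}s_l^{-2}$. By Taylor's formula, the right side is at least
$$\Big(1-\sum_l2l4^{-l}\Big)(t-t')^2=\frac19(t-t')^2\ge0.$$

It follows that $w+y\mapsto w-y$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [15], it extends to a nonexpansive mapping $T_1:H\to H$. Let $T_l=I$ for $l\ge2$, and let $\gamma_l=1/2$ for all $l$. Then $W_n=W=(I+T_1)/2$, and $W(w+y)=w$ for every pair above. Put
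$$B_1x=P_{[-1,0]}\big(\langle x,e_0\rangle-6\big)e_0,\qquad B_2=0 .$$
Both mappings are $1$-inverse-strongly monotone and have zeros. The mapping $S_\theta$ depends only on $\lambda$, so we write it as $S_\lambda$. It satisfies
$$S_\lambda x=W(x+\lambda e_0)\quad\text{if }\langle x,e_0\rangle\le5.\tag{3.7}$$
This applies to every $x=w(t,\zeta)$ with $t\le3$, because $\sum(2l+1)4^{-l}<2$.

Let $p_t=w(t,(c_l(t))_l)$. The corresponding vector $y$ is $te_0$. Hence $p_0\in F(T_1)$, and $p_\lambda\in F(S_\lambda)$ for $0<\lambda<2$.

*Step 3. A long excursion.* Fix $\lambda\in(0,2)$ and $k$, and take $t_j,\xi_j,\nu_j$ from Step 1 with $m=m_k$. Define
$$\zeta^j_l=\begin{cases}c_l(t_j),&l<k,\\ \xi_j,&l=k,\\ c_l(\lambda),&l>k.\end{cases}$$
Then $|\zeta_l^j-c_l(t_j)|\le2l$ and $t_j\le3$. Let $(w^j,y^j)$ be the pair associated with $(t_j,\zeta^j)$. By (3.5) and (3.6),
$$w^0=p_\lambda,\qquad\|w^{m_k}-p_\lambda\|\ge k/4-1.\tag{3.8}$$

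Consider the vector $w^j+y^j-w^{j-1}-\nu_je_0$. Its coordinates are bounded as follows.

- The $k$th complex coordinate vanishes by (3.4).
- For $l<k$, the $l$th coordinate has modulus at most $4^{-l}|\Delta t_j|/s_l$.
- For $l>k$, the $l$th coordinate has modulus at most $2\cdot4^{-l}s_l^2$.
- The real coordinate has modulus at most $\sum_{l>k}2\cdot16^{-l}s_l$. This follows from the definition of $\nu_j$ and the constancy of $|c_l|$.

Its norm is thus at most $C_ks_k^5/s_{k-1}+s_{k+1}$. Since $W(w^j+y^j)=w^j$, (3.6) and (3.7) give
$$\sum_{j=1}^{m_k}\|S_{\nu_j}w^{j-1}-w^j\|\le\frac{C_ks_k}{s_{k-1}}+m_ks_{k+1}\le2.\tag{3.9}$$

*Step 4. The step sizes.* For all large $k$, the numbers $\nu_j$ lie in $(0,2)$. For these $k$ put $\lambda_{n_k+j-1}=\nu_j$, $1\le j\le m_k$. Put $\lambda_n=\lambda$ at all other indices, and $\eta_n=\eta$ throughout.

On the $k$th block, $1/\alpha_n\le(1+L)m_k$, so (a) follows from (3.5) and (3.6). That block contributes at most $C_k^qs_k^{3q-4}$ to the first series in (b), and at most $3C_ks_k$ to the second. Both series converge, since $s_k\le(2C_k)^{-k}$.

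Suppose that (2.1) or (3.3) generates a bounded sequence. Then $\|x_{n+1}-S_{\lambda_n}x_n\|\le M\alpha_n$ for some $M$. The sum of $\alpha_n$ over a block is at most $2$. Nonexpansiveness and (3.9) give
$$\|x_{n_k+m_k}-w^{m_k}\|\le\|x_{n_k}-p_\lambda\|+2M+2 .$$
For large $k$ this contradicts (3.8), which proves (c). □

For variational data, the exponents $1/2$ and $2$ are already optimal in the plane.

**Theorem 3.4** *Let $\alpha_n=1/(n+1)$. There are variational data in $\mathbb R^2$ and a set of parameters $\theta$ of positive measure with the following property. For each such $\theta$ we have $F(S_\theta)\ne\emptyset$, but there is a sequence of bounded variation with*
$$|\theta_n-\theta|=O(n^{-1/2}\log^3n)$$
*for which neither (2.1) nor (3.3) converges.*

*Proof* Construct a Cantor set $\Sigma\subset[0,1]$ by removing, at stage $k\ge1$, a central open interval of length $l_k=2^{-k}(k+1)^{-2}$ from each of the $2^{k-1}$ remaining intervals. Then $\Sigma$ has positive measure. On a gap $(a,a+l_k)$ of stage $k$, put
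$$g(s)=(l_k/\pi)^2\sin^2\big(\pi(s-a)/l_k\big),\qquad\chi(s)=(-1)^k,$$
and put $g=\chi=0$ elsewhere. Define
$$\varphi(s,z)=\tfrac12s^2+\tfrac1{100}g(s)(z-\chi(s))^2,\qquad|z|<2 .$$

Since $|g''|\le2$ and $(g')^2\le4g$ on the gaps, $\varphi$ has a Lipschitz gradient, and almost everywhere
$$0.82\le\varphi_{ss}\le1.18,\qquad\varphi_{zz}=0.02g,\qquad\varphi_{sz}^2\le0.0144g .$$
Its Hessian therefore lies between $0$ and $2I$. Hence $\varphi$ is convex and $B_1=\nabla\varphi$ is $\frac12$-inverse-strongly monotone. Take $K=\mathbb R\times[-1,1]$, $B_2\equiv(-1,0)$ and $T_i=I$.

The parameters $\theta=(\lambda,\eta)\in(0,1)^2$ with $\sigma=\eta/\lambda\in\Sigma$ form a set of positive measure. For each of them, $\nabla\varphi(\sigma,z)=(\sigma,0)$. Since $\varphi_s$ is strictly increasing in $s$,
$$F(S_\theta)=\{(1-\lambda)\sigma\}\times[-1,1].$$
Choose a midpoint $\sigma_k$ of a gap of stage $k$ with $|\sigma_k-\sigma|\le2^{-k}$. The mapping $S_{(\lambda,\lambda\sigma_k)}$ preserves the segment $\{(1-\lambda)\sigma_k\}\times[-1,1]$. On it, each step multiplies $z-(-1)^k$ by $1-\lambda l_k^2/(50\pi^2)$.

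Let $m_k=k^54^k$. Put $\theta_n=(\lambda,\lambda\sigma_k)$ for $km_k\le n<(k+1)m_k$, and $\theta_n=\theta$ otherwise. This sequence has bounded variation and the stated rate. Moreover, $m_kl_k^2\to\infty$, and the sum of $\alpha_n$ over the $k$th block is at most $1/k$.

If $\{x_n\}$ converged, its limit would be a point $((1-\lambda)\sigma,z)$ of $F(S_\theta)$. Compare the $k$th block with the orbit of $((1-\lambda)\sigma_k,z)$ under $S_{(\lambda,\lambda\sigma_k)}$. Nonexpansiveness gives
$$x_{(k+1)m_k}-\big((1-\lambda)\sigma,(-1)^k\big)\to0,$$
which is incompatible with convergence. □

The parameters need not be step sizes. As an application, we weaken Rockafellar's summability condition [8] for the proximal point algorithm, for almost every right-hand side in a finite-dimensional subspace containing the errors.

**Corollary 3.5** *Let $M$ be maximal monotone on $H$, and let $V\subset H$ be a finite-dimensional subspace. For almost every $w\in V$ with $M^{-1}w\ne\emptyset$, the sequence*
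$$x_{n+1}=(I+M)^{-1}(x_n+w+e_n)$$
*converges weakly to a solution of $w\in Mx$ whenever $e_n\in V$ and $\sum\|e_n\|^{4/3}<\infty$. If $M$ is a subdifferential, $\sum\|e_n\|^2<\infty$ suffices. For general $M$ on $\ell^2$, the exponent $4/3$ cannot be increased, even if $\dim V=1$.*

*Proof* The iteration composes translations with a fixed resolvent. Apply Lemma 2.3 and Theorem 3.2 on countably many boxes whose interiors cover $V$. For the last assertion, the mapping $W$ of Theorem 3.3 is firmly nonexpansive on $H$, so it is the resolvent of a maximal monotone operator [15]. The proof of that theorem applies unchanged with $B_1\equiv-e_0$ and $V=\mathbb Re_0$. □

**Remark 3.6** The exceptional set cannot be omitted, even for variational data. Take $K=\mathbb R$, $B_1\equiv-1$, $B_2\equiv1$, $T_i=A=I$ and $f=0$. If $\lambda=\eta$, then $S_\theta=I$ and (3.1) selects $p=0$. For $\lambda_n-\eta_n=\alpha_n$, however, (2.1) converges to $1$. Also, (3.3) diverges whenever the differences $\lambda_n-\eta_n$ are positive and not summable.
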